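# Markov Kernels, Hidden States and Optimal Control: Limits of Regular Deterministic Realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a controllable linear diffusion in $\mathbb R^n$ killed at a convex quadratic rate, Teter, Wang, Shivakumar and Halder obtained the Markov kernel as $\kappa=ce^{-V}$, where $V$ is the value of a deterministic optimal control problem (OCP) with $n$ states. We ask whether this form survives a small change in the killing rate when the dynamics and cost of the OCP may be redesigned for each deadline. The identity is required only on a fixed ball of endpoints. The OCP must be *regular*: it has a continuous selection of minimizers, or a smooth Hamiltonian with normal, bounded extremals.

For time-invariant linear quadratic data with a positive definite state weight, let $\alpha$ and $\beta$ be the slowest and fastest decay rates of the optimal closed loop. If $\beta<2\alpha$, then $n$ states suffice for all smooth perturbations that are small in $C^3$, uniformly over deadlines $T\ge1$. If $\beta>2\alpha$ and $T$ is large, a time-varying perturbation of size $O(e^{-(\beta-2\alpha)T/2})$ rules out every regular $n$-state OCP.

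For $n\ge2$ and every linear diffusion controllable on all subintervals, we also construct a convex time-varying killing rate, arbitrarily close to quadratic in relative terms, for which a regular OCP needs $2n$ states. This number always suffices. Finally, a planar time-invariant example disproves the imaginary-time quantum action conjecture for smooth effective potentials bounded below.

**Index terms:** Markov kernel, optimal control, realization, Schrödinger bridge, Borsuk–Ulam theorem.

## I. Introduction

Markov kernels $\kappa(t_0,x,t_1,y)$ describe how a diffusion carries mass from $x$ at time $t_0$ to $y$ at time $t_1$. We consider the Itô diffusion

$$
dx_t=A_tx_t\,dt+\sqrt2B_t\,dw_t,\qquad x_t\in\mathbb R^n,\tag{1}
$$

killed at rate $q(t,x)$. Its kernel is the input to the Sinkhorn recursion for the Schrödinger bridge problem with state cost.

For $q=\frac12x^\top Q_tx$, Teter, Wang, Shivakumar and Halder [1] obtain

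$$
\kappa(t_0,x,t_1,y)=c\,e^{-V(x,y)}.\tag{2}
$$

Here $c$ does not depend on the endpoints, and $V=\frac12\mathrm{dist}^2$ is the least value of $\int(\frac12|u|^2+q)\,d\tau$ along $\dot z=A_\tau z+\sqrt2B_\tau u$ from $x$ to $y$. They propose the template

$$
\text{Markov kernel}\longleftarrow\text{distance}\longleftarrow\text{deterministic OCP}.
$$

For non-quadratic $q$, this particular OCP need not give the kernel [2]. The template could still hold with a different OCP, whose dynamics and cost absorb the effect of the noise. We ask when such an OCP exists and how many states it needs.

#### Contributions

Our results concern regular OCPs on a ball of endpoints, as defined in Sec. II.

- For time-invariant linear quadratic data, we find the threshold at which an $n$-state representation stops being robust to small, possibly time-varying perturbations of $q$, uniformly in $T\ge1$. It occurs when the fastest closed-loop decay rate is twice the slowest (Theorem 1).
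- For $n\ge2$ and every pair $(A_t,B_t)$ controllable on all subintervals, the worst-case number of states is exactly $2n$ (Theorem 2). The worst case occurs for convex, nearly quadratic, time-varying killing.

#### Related works

Semiz and Düztaş [2] show that, for scalar velocity-independent potentials, a propagator with position-independent prefactor forces the potential to be quadratic. Carron and Tewodrose [3] show that a Euclidean heat kernel formula forces a Euclidean metric. Both assume an identity at all times, so neither excludes an OCP designed for one deadline.

The *quantum action conjecture* of Jirari et al. [4] proposes such a redesign. In imaginary time, it asserts (2) for Brownian motion with time-invariant $q$, using a mass and a potential that depend on the deadline. Kröger [5] treats the infinite-deadline limit.

| Ref. | Killing or potential | Deterministic problem | Conclusion |
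|---|---|---|---|
| [1] | quadratic | prescribed | exact with $n$ states |
| [2] | scalar | prescribed | exact at all times only if quadratic |
| [4], [5] | time-invariant | redesigned mass and potential | conjectured exact |
| This work | nearly quadratic | any regular OCP | threshold $\beta=2\alpha$; worst case $2n$ states |

*Table I. Results on the representation (2).*

Writing a generating function as a least action is a classical problem for twist maps [6], [7]. Doubling the state [8] and Borsuk–Ulam obstructions [9] appear in the study of neural ODEs, where the object to be represented is a map. The inequality $\beta<2\alpha$ is familiar from the linearization of contractions [10]. Our proofs also use the join construction [11] and Mather's weighted shift method [12].

#### Organization

Sec. II defines realizations of a kernel. Sec. III bounds their dimension from below. Sec. IV states the main results and a consequence for the Sinkhorn recursion. Sec. V concludes. The longer proofs are in the Appendix.

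## II. Markov Kernels and Realizations

"Smooth" means infinitely differentiable in the non-time variables, with these derivatives jointly continuous. We write $\mathrm{sep}$ for any function of the form $a(x)+b(y)$, and suppress the times in $\kappa$. We fix an arbitrary closed ball $\mathcal B\subset\mathbb R^n$ centered at the origin. Our standing assumptions are:

**A1.** The pair $(A_t,B_t)$ is continuous, and its controllability Gramian is positive definite on every subinterval of $[t_0,t_1]$.

**A2.** The rate $q$ is smooth and bounded below, and its spatial derivatives of each order $\ge2$ are bounded.

Let $g$ be the Gaussian transition density of (1). The bridge of (1) from $x$ to $y$ is $b_\tau+U_\tau x+W_\tau y$, where $b$ is a continuous centered Gaussian process and $U,W$ are continuous matrices. The Feynman–Kac formula reads

$$
\kappa(x,y)=g(x,y)\,\mathbb E\exp\Big(-\int_{t_0}^{t_1}q(\tau,b_\tau+U_\tau x+W_\tau y)\,d\tau\Big).\tag{3}
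$$

Thus $\kappa$ is positive and smooth. Define

$$
G(x,y):=\big[\partial_{x_i}\partial_{y_j}\log\kappa(x,y)\big]_{i,j}.
$$

**Definition 1.** A *$d$-state OCP* consists of dynamics $f$ on $\mathbb R^d$, a control set $\mathcal U$, a running cost $\ell$, and smooth embeddings $\iota_0,\iota_1:\mathcal B\to\mathbb R^d$. Its value, assumed finite and attained, is

$$
V(x,y)=\min\Big\{\int_{t_0}^{t_1}\ell(\tau,z,u)\,d\tau:\ \dot z=f(\tau,z,u),\ u\in\mathcal U,\ z_{t_0}=\iota_0(x),\ z_{t_1}=\iota_1(y)\Big\}.
$$

It *realizes* $\kappa$ if (2) holds on $\mathcal B\times\mathcal B$. It is *regular* if it satisfies at least one of the following.

**R1.** Minimizing trajectories $z^{x,y}_\tau$ can be selected continuously in $(\tau,x,y)$.

**R2.** The functions $f$, $\ell$ and $H(\tau,z,\lambda)=\min_u\{\ell+\langle\lambda,f\rangle\}$ are smooth. Each endpoint pair has a minimizer with bounded control. All Pontryagin lifts of these minimizers are normal, and the normalized state–costate curves lie in one compact set.

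Condition R1 asks for no smoothness or convexity of $f$ and $\ell$. Condition R2 allows minimizers that are non-unique or jump with the endpoints. It holds, for example, for $\dot z=u$ and $\ell=\frac m2|u|^2+\tilde q(z)$, with $m>0$ and $\tilde q$ smooth and bounded below.

**Remark 1.** Smooth separable terms in $\log\kappa$ do not affect realizability. Adding $\partial_\tau w+\langle\nabla w,f\rangle$ to $\ell$ adds $w(t_1,\iota_1(y))-w(t_0,\iota_0(x))$ to $V$. This preserves the minimizers, R1 and R2.

An OCP that stores both endpoints can realize any kernel.

**Proposition 1.** *Under A1–A2, $\kappa$ has a $2n$-state realization satisfying R1 and R2.*

*Proof.* Take bump functions $\chi_1,\chi_2,\chi_3\ge0$ with disjoint supports, in that order in time, such that $\int\chi_1^2=\int\chi_2=\int\chi_3^2=1$. Steer $z=(z',z'')$ from $(x,0)$ to $(0,y)$ with

$$
\dot z'=\chi_3u,\qquad \dot z''=\chi_1u,\qquad
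\ell=\tfrac12|u|^2-\chi_2\big(\log\kappa(z',z'')+\tfrac12|z|^2\big).
$$

Every admissible trajectory rests at $(x,y)$ while $\chi_2>0$. The unique optimal control is therefore $\chi_1y-\chi_3x$, and $V=-\log\kappa$. Controllability gives normality and a unique costate, continuous in $(x,y)$. ∎

## III. Lower Bounds from Optimal Control

For four points $x^\pm,y^\pm$, put

$$
\Box h:=h(x^+,y^+)+h(x^-,y^-)-h(x^+,y^-)-h(x^-,y^+).
$$

This vanishes for separable $h$. Suppose minimizers for $(x^+,y^+)$ and $(x^-,y^-)$ occupy the same state at the same time. Exchanging their tails gives admissible trajectories for the other two pairs, at the same total cost. This is the classical exchange argument:

$$
\text{the two minimizers meet}\quad\Longrightarrow\quad\Box V\ge0.\tag{4}
$$

Propositions 2 and 3 below are proved in Appendix A.

**Proposition 2.** *Suppose a $d$-state OCP realizes $\kappa$, with $n\ge2$.*

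*(a) Under R2, $d\ge n+\dim\ker G(x,y)$ at every interior point of $\mathcal B\times\mathcal B$.*

*(b) Under R1 or R2, if $\det G$ takes both signs on $\mathcal B\times\mathcal B$, then $d\ge n+1$.*

To reach $2n$ under R1, we use multiplication of polynomials. In the next three displays, coordinates are indexed by $0,\dots,n-1$. Define the cubic

$$
\Phi(x,y):=\frac12\sum_{i+j+k=n-1}x_ix_jy_k+\frac12\sum_{i+j+k=2n-2}x_iy_jy_k.\tag{5}
$$

For unit vectors $\xi,\eta\in\mathbb R^n$, let $\pi_m:=\sum_{i+j=m}\xi_i\eta_j$, and set

$$
\bar x_j:=\pi_{n-1-j},\quad \bar y_j:=\pi_{2n-2-j},\quad
x^\pm:=r(\bar x\pm\xi),\quad y^\pm:=r(\bar y\pm\eta).\tag{6}
$$

Here $r>0$ is small enough that all these points lie in $\mathcal B$. Since $\Phi$ is cubic,

$$
\Box\Phi=4r^3\,\xi^\top\nabla_{xy}\Phi(\bar x,\bar y)\,\eta
=4r^3\Big(\pi_{n-1}^2+\sum_{m=0}^{2n-2}\pi_m^2\Big)\ge c_nr^3\tag{7}
$$

for some $c_n>0$. The last step holds by compactness, because a product of nonzero polynomials is nonzero.

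**Proposition 3.** *If an OCP satisfies R1 and $d<2n$, then $\Box V\ge0$ at the points (6) for some unit vectors $\xi,\eta$.*

## IV. Realizing Kernels with Nearly Quadratic Killing

### A. Keeping $n$ states

Let $(A,B)$ be a constant controllable pair, let $Q\succ0$, and let the horizon be $[0,T]$. Let $\Pi$ be the stabilizing solution of

$$
A^\top\Pi+\Pi A-2\Pi BB^\top\Pi+Q=0.
$$

Then $\hat A:=A-2BB^\top\Pi$ is the stationary version of the closed-loop matrix in [1]. Let $\alpha$ and $\beta$ be the least and greatest values of $-\operatorname{Re}\lambda$ over its eigenvalues $\lambda$. We consider rates satisfying A2 of the form

$$
q(t,x)=\tfrac12x^\top Qx+p(t,x),\qquad
\|p\|:=\sup_t\|p(t,\cdot)\|_{C^3(\mathbb R^n)}.
$$

**Theorem 1 (Closed-loop threshold).**

*(a) If $\beta<2\alpha$, there is $\epsilon_0>0$ such that, whenever $T\ge1$ and $\|p\|\le\epsilon_0$, the kernel has an $n$-state realization satisfying R1 and R2.*

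*(b) If $\beta>2\alpha$, there are $C,T_0$ such that, for every $T\ge T_0$, some $p\ge0$ with*

$$
\|p\|\le Ce^{-(\beta-2\alpha)T/2}
$$

*gives a kernel with no regular $n$-state realization.*

*The constants depend only on $A,B,Q$ and $\mathcal B$.*

The proof is in Appendices B and C. Informally, the diffusion remembers its starting point through its mean, which decays at rates between $\alpha$ and $\beta$. Non-quadratic killing also records the starting point in the covariance, whose slowest decay rate is $2\alpha$. When $\beta>2\alpha$, this second memory outlasts part of the first and can reverse the sign of $\det G$.

For Brownian motion, $\hat A=-\sqrt{2Q}$, so the threshold is reached when $Q$ has condition number $4$. The next example lies exactly at the threshold and has no time dependence (proof in Appendix D).

**Proposition 4.** *Let $n=2$, $(A,B)=(0,I)$, and*

$$
q(x)=\tfrac14x_1^2+x_2^2+\epsilon\big(1+\cos x_1\cos(\sqrt2x_2)\big).\tag{8}
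$$

*For every sufficiently small $\epsilon>0$, there is $T_\epsilon$ such that the kernel has no regular two-state realization for any $T\ge T_\epsilon$.*

**Remark 2.** The strict inequality in Theorem 1(a) therefore cannot be relaxed. Moreover, a quantum action with a smooth potential bounded below satisfies R2. Hence the strongly convex rate (8) disproves the imaginary-time conjecture of [4], [5] for this class of effective potentials.

### B. Needing $2n$ states

With time-varying weights, storing both endpoints can be unavoidable (proof in Appendix E).

**Theorem 2 (Worst-case dimension).** *Let $n\ge2$, let $(A_t,B_t)$ satisfy A1, and let $0<\varepsilon<1$. There are a continuous $Q_t\succ0$ and a rate $q\ge0$ satisfying A2 with the following properties.*

*(a) The rate $q$ equals $\frac12x^\top Q_tx$ outside a compact set, and everywhere*

$$
(1-\varepsilon)Q_t\preceq\nabla_x^2q(t,x)\preceq(1+\varepsilon)Q_t.
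$$

*(b) We have $G(0,0)=0$. For some $r,\delta>0$, we have $\Box\log\kappa\ge4\delta$ at all the points (6).*

*(c) The least dimension of a regular realization of $\kappa$ is exactly $2n$.*

*(d) For every OCP satisfying R1 with $d<2n$, and all functions $a,b$,*

$$
\sup_{x,y\in\mathcal B}\big|\log\kappa(x,y)+V(x,y)-a(x)-b(y)\big|\ge\delta.
$$

### C. Using a surrogate kernel in the Sinkhorn recursion

The Sinkhorn recursion absorbs separable errors in $\log\kappa$. The error in Theorem 2 survives it.

**Corollary 1.** *Let $\kappa,\delta$ be as in Theorem 2, and let $V$ be the value of an OCP satisfying R1 with $d<2n$. There are marginals, each uniform on two points of $\mathcal B$, whose Sinkhorn couplings for $\kappa$ and $e^{-V}$ are at total variation distance at least $\frac12\tanh\delta$.*

*Proof.* Use the points supplied by Proposition 3. Diagonal scaling of a positive kernel $k$ preserves $\Box\log k$. Its Sinkhorn coupling therefore gives $\{(x^+,y^+),(x^-,y^-)\}$ probability $(1+e^{-\Box\log k/2})^{-1}$. This is at least $\frac12(1+\tanh\delta)$ for $\kappa$, and at most $\frac12$ for $e^{-V}$. ∎

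## V. Concluding Remarks

If the OCP may be redesigned, the template of [1] extends to an open set of non-quadratic killing rates, uniformly in $T\ge1$, when $\beta<2\alpha$. When $\beta>2\alpha$, exponentially small perturbations force regular realizations to use extra states. In the worst time-varying case, the state must double.

Some questions remain. We settle the case $\beta=2\alpha$ only for the system in Proposition 4. The gap $\delta$ in Theorem 2 is not quantified, and its weights $Q_t$ contain tall, narrow pulses. We do not know the worst-case dimension for time-invariant killing, or what OCPs violating both R1 and R2 can realize.

## Appendix

### A. Proofs of Propositions 2 and 3

**Proposition 2(a).** Fix an interior point $(x_0,y_0)$. A minimizer for $(x_0,y)$ also minimizes $\int\ell\,d\tau-V(x,y)$ when $x$ is left free. Since $V=\log c-\log\kappa$ is smooth, Pontryagin's principle supplies a lift with

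$$
D\iota_0(x_0)^\top\lambda_{t_0}=\nabla_xV(x_0,y).
$$

Choose one such lift for each $y$. Let $\lambda^\perp(y)$ be the component of $\lambda_{t_0}$ in $\ker D\iota_0(x_0)^\top$, a space of dimension $d-n$. The lifts solve Hamilton's equations within a compact set, and $\iota_1$ is an embedding. Grönwall's inequality gives

$$
|y-y'|\le C|\nabla_xV(x_0,y)-\nabla_xV(x_0,y')|+C|\lambda^\perp(y)-\lambda^\perp(y')|.
$$

For $y,y'$ in a small ball around $y_0$ in $y_0+\ker G(x_0,y_0)$, the first term is at most $\frac12|y-y'|$. That ball is thus a Lipschitz image of a subset of $\mathbb R^{d-n}$. Comparing Hausdorff dimensions proves the claim.

**Proposition 2(b).** The determinant vanishes at an interior point, so (a) covers R2. Assume R1 and $d=n$. At an interior point $(x_0,y_0)$ where $G$ is invertible, take $x^\pm=x_0\pm r\xi$ and $y^\pm=y_0\pm rG^\top\xi$, with $|\xi|=1$. For small $r$,

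$$
\Box V=-4r^2|G^\top\xi|^2+o(r^2)<0.
$$

By (4), the maps $\xi\mapsto z_\tau^{x^+,y^+}-z_\tau^{x^-,y^-}$ form a homotopy in $\mathbb R^n\setminus\{0\}$. Equating their degrees at $t_0$ and $t_1$ gives

$$
\operatorname{sgn}\det D\iota_0(x_0)=\operatorname{sgn}\det D\iota_1(y_0)\,\operatorname{sgn}\det G(x_0,y_0).
$$

The Jacobians of the embeddings have constant sign. Hence $\det G$ cannot take both signs. ∎

**Proposition 3.** For the points (6) and $\tau\in[t_0,t_1]$, let

$$
F(\xi,\eta,\tau):=z_\tau^{x^+,y^+}-z_\tau^{x^-,y^-}.
$$

Extend $F$ to $[t_0-1,t_1+1]$ by setting, for $0\le s\le1$,

$$
\begin{aligned}
F(\xi,\eta,t_0-1+s)&:=\iota_0(r(s\bar x+\xi))-\iota_0(r(s\bar x-\xi)),\\
F(\xi,\eta,t_1+1-s)&:=\iota_1(r(s\bar y+\eta))-\iota_1(r(s\bar y-\eta)).
\end{aligned}
$$

At $t_0-1$, this map depends only on $\xi$. At $t_1+1$, it depends only on $\eta$. It therefore defines a continuous map on the join $\mathbb S^{n-1}*\mathbb S^{n-1}=\mathbb S^{2n-1}$.

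Replacing $(\xi,\eta)$ by $(-\xi,-\eta)$ fixes $\bar x,\bar y$ and negates $F$. By the Borsuk–Ulam theorem, an odd continuous map $\mathbb S^{2n-1}\to\mathbb R^d$ with $d<2n$ has a zero. Since $\iota_0,\iota_1$ are injective, this zero has $\tau\in(t_0,t_1)$. Now apply (4). ∎

### B. Realizing an almost bilinear exponent

The point of the following lemma is that its constant does not depend on the condition number of $D$.

**Lemma 1.** *For every centered ball $\mathcal B'$, there is $\delta_0>0$ with the following property. If $D$ is invertible and $R$ is smooth with*

$$
\|R\|_{C^3(2\mathcal B'\times2\mathcal B')}\le\delta_0\,\sigma_{\min}(D),
$$

*then $\exp(\xi^\top D\eta+R(\xi,\eta))$ has an $n$-state realization on $\mathcal B'$ satisfying R1 and R2.*

*Proof.* By polar decomposition and an orthogonal change of $\eta$, assume $D=D^\top\succ0$. By scaling cost and time, assume $\sigma_{\min}(D)=1$ and that the horizon is $[0,1]$. Cut off $R$ so that it is supported in $2\mathcal B'\times2\mathcal B'$ and unchanged on $\mathcal B'\times\mathcal B'$. Fix $\chi\in C^\infty$ with $\chi(0)=1$ and $\chi=0$ on $[\frac12,1]$. For $\tau\le\frac12$, put

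$$
W(\tau,z;\eta):=\frac{(z-\eta)^\top D(z-\eta)}{2(1-\tau)}-\chi(\tau)R(z,\eta),
$$

$$
v:=-D^{-1}\nabla_zW=\frac{\eta-z}{1-\tau}+\chi D^{-1}\nabla_zR.
$$

Since $\|D^{-1}\|=1$, the map $\eta\mapsto v$ is a diffeomorphism of $\mathbb R^n$ for small $\delta_0$. The first two derivatives of its inverse are bounded independently of $D$. In the variables $(\tau,z,v)$,

$$
\partial_\tau W=\tfrac12v^\top Dv+h,\qquad
h=-\chi\langle v,\nabla_zR\rangle+\tfrac12\chi^2\langle\nabla_zR,D^{-1}\nabla_zR\rangle-\dot\chi R.
$$

On the support of $h$, both $z$ and $v$ are bounded independently of $D$. Hence $\|\nabla_v^2h\|\le C\delta_0\le\frac12$ for small $\delta_0$.

Set $h=0$ for $\tau\ge\frac12$, and define $\mathcal H(\tau,z,Dv):=\frac12v^\top Dv+h$. This function is smooth, strongly convex in its last argument, and quadratic outside a compact set. Let $\ell$ be its Legendre transform in that argument, and take $\dot z=u$.

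Along any trajectory on $[0,\frac12]$, with $\lambda=-\nabla_zW$,

$$
\tfrac d{d\tau}W=\mathcal H(\tau,z,\lambda)-\langle\lambda,u\rangle\ge-\ell.
$$

Equality holds exactly for $u=\nabla_\lambda\mathcal H$, a smooth feedback of linear growth. On $[\frac12,1]$, we have $\ell=\frac12u^\top Du$. There the straight segment to $\eta$ is uniquely optimal and costs $W(\frac12,z_{1/2};\eta)$. Thus

$$
V=W(0,\xi;\eta)=\mathrm{sep}-\xi^\top D\eta-R.
$$

The minimizer and its costate are unique and depend smoothly on the endpoints, and normality is automatic for $\dot z=u$. Remark 1 completes the proof. ∎

### C. Proof of Theorem 1

**Step 1: Passing to the closed loop.** By the Riccati equation, the Doob transform by $e^{-x^\top\Pi x/2}$ replaces $A$ by $\hat A$, and $q$ by $p$ plus a constant. Change coordinates linearly so that the invariant law of the closed-loop diffusion is the standard Gaussian $\gamma$. This is harmless because $\mathcal B$ is arbitrary. Then $\log\kappa=\mathrm{sep}+\log k$, where $k$ is the kernel, relative to $\gamma$, of the closed-loop diffusion killed at rate $p$.

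Put $S_t:=e^{t\hat A^\top}$. Controllability gives $\|S_t\|<1$ for $t>0$. For any matrix $S$ with $\|S\|<1$, define

$$
\mathcal M_S(z,z'):=\frac{\mathcal N(z';S^\top z,I-S^\top S)}{\gamma(z')}
=\frac{\mathcal N(z;Sz',I-SS^\top)}{\gamma(z)},\tag{9}
$$

where $\mathcal N$ denotes a Gaussian density. If $p=0$, then $k=\mathcal M_{S_T}$. Let $\Gamma(S)$ be the operator on $L^2(\gamma)$ with kernel (9). By Mehler's formula [13], it acts as $S^{\otimes j}$ on the Hermite polynomials of degree $j$. In particular, $\Gamma(S)\Gamma(S')=\Gamma(SS')$, and $\Gamma$ is analytic in operator norm near $S=0$.

Below, $u_x$ denotes the kernel over $[0,1]$, as a function of its terminal point. Likewise, $v_y$ denotes the kernel over a final interval of length $s\in[1,2]$, as a function of its initial point. By (3) and (9), both are smooth $L^2(\gamma)$-valued maps. On bounded sets, they differ from their values at $p=0$ by $O(\|p\|)$ in $C^3$.

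**Step 2: Proof of (a).** Let $T\ge3$ and $J:=\lfloor T\rfloor-2$. Cutting the horizon at $1,\dots,J+1$ gives

$$
k(x,y)=\langle u_x,P_1\cdots P_Jv_y\rangle_{L^2(\gamma)},
$$

where the unit-time Feynman–Kac operators satisfy $\|P_j-\Gamma(S_1)\|\le e^{\|p\|}-1$. Set $P_j=\Gamma(S_1)$ for all other integers $j$. On the complex space $\ell^2(\mathbb Z;L^2(\gamma))$, define the weighted shift $(\mathcal Tf)_j:=P_jf_{j+1}$.

Let $\theta:=(2\alpha-\beta)/7$, and consider the three disjoint regions

$$
e^{-\theta}\le|\zeta|\le e^\theta,\qquad
e^{-\beta-\theta}\le|\zeta|\le e^{-\alpha+\theta},\qquad
|\zeta|\le e^{-2\alpha+\theta}.
$$

When $p=0$, their interiors contain the spectra of $\mathcal T$ on Hermite degrees $0$, $1$ and $\ge2$, respectively. For small $\|p\|$, a Neumann series bounds the resolvent uniformly off these interiors. The three Riesz projections are then within $O(\|p\|)$ of the unperturbed ones.

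Conjugation by $f_j\mapsto e^{\mathrm ij\varphi}f_j$ multiplies $\mathcal T$ by a phase. The regions are rotation invariant, so the projections commute with all these maps. They are therefore block diagonal, with real blocks $E_j^{(0)},E_j^{(1)},E_j^{(2)}$ satisfying $E_j^{(i)}P_j=P_jE_{j+1}^{(i)}$.

Use $E_j^{(0)}1$ and $E_j^{(1)}z_1,\dots,E_j^{(1)}z_n$ as bases of the first two ranges. Contour integration bounds $\mathcal T^J$ on all three spectral subspaces, and $\mathcal T^{-J}$ on the first two. We obtain

$$
k(x,y)=\mu\,a(x)\hat a(y)+b(x)^\top D'\hat b(y)+O(e^{(-2\alpha+\theta)J}),
$$

where

$$
C^{-1}e^{-\theta J}\le|\mu|\le Ce^{\theta J},\qquad
\sigma_{\min}(D')\ge C^{-1}e^{-(\beta+\theta)J},\qquad
\|D'\|\le Ce^{-(\alpha-\theta)J}.
$$

Here $a,b$ are the pairings of $u_x$ with the bases at $j=1$. The functions $\hat a,\hat b$ are the coordinates of $E_{J+1}^{(0)}v_y$ and $E_{J+1}^{(1)}v_y$. Thus

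$$
(a,\hat a,b,\hat b)=(1,1,S_1^\top x,S_sy)+O(\|p\|).
$$

All estimates hold in $C^3$ on any fixed ball, uniformly in $T$ and small $p$.

For large $J$, positivity of $k$ gives $\mu>0$. Put $\xi=b/a$, $\eta=\hat b/\hat a$ and $D=D'/\mu$. Taking logarithms,

$$
\log k=\mathrm{sep}+\xi^\top D\eta+R,\qquad
\|R\|_{C^3}\le Ce^{(-2\alpha+4\theta)J}\le C'e^{-\theta J}\sigma_{\min}(D).
$$

The maps $\xi(x),\eta(y)$ are $C^3$-close to invertible linear maps from a compact family. Choose a fixed ball $\mathcal B'$ containing their images of $\mathcal B$. For small $\|p\|$, they have inverses on $2\mathcal B'$ with uniformly bounded $C^3$ norms. Lemma 1 and Remark 1 now give the realization for all $T\ge T_1$, with $T_1$ independent of small $p$.

For $1\le T\le T_1$, (3) and (9) give

$$
\log k=\mathrm{sep}+x^\top(I-S_TS_T^\top)^{-1}S_Ty+R,\qquad
\|R\|_{C^3}\le C(T_1)\|p\|.
$$

The least singular value of this matrix is bounded below on $[1,T_1]$. After decreasing $\epsilon_0$, Lemma 1 applies again.

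**Step 3: The perturbation for (b).** Let $S:=S_{T-2}$. Its extreme singular values satisfy

$$
\sigma_1\ge e^{-\alpha(T-2)},\qquad \sigma_n\le e^{-\beta(T-2)},\qquad \sigma_1\to0\ \text{ as }T\to\infty.
$$

Fix a nonzero bump function $\chi\ge0$ supported in $(0,1)$, and a large constant $\nu$. For $|\omega|=|\hat\omega|=\nu$, take

$$
p(\tau,z)=\epsilon_1\chi(\tau)\big(1+\sin\langle S_{1-\tau}\omega,z\rangle\big)
+\epsilon_2\chi(T-\tau)\big(1+\sin\langle S_{1-T+\tau}^\top\hat\omega,z\rangle\big).
$$

Take $s=1$, and normalize $u_x,v_y$ to be probability densities relative to $\gamma$. Denote their means by $\xi,\eta$ and their covariances by $I+\Sigma$, $I+\hat\Sigma$. For small $\epsilon_1,\epsilon_2$, we use $\xi,\eta$ as coordinates in place of $x,y$. This does not affect whether $\det G$ changes sign. Up to separable terms, $\log k$ equals

$$
F:=\log\langle u_x,\Gamma(S)v_y\rangle.
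$$

Treating $S$ as a free matrix near zero, $F$ is smooth in $(S,\xi,\eta,\epsilon_1,\epsilon_2)$, uniformly in $\omega,\hat\omega$. Mehler's formula gives

$$
e^F=1+\xi^\top S\eta+\tfrac12\operatorname{tr}\big[(\Sigma+\xi\xi^\top)S(\hat\Sigma+\eta\eta^\top)S^\top\big]+O(\sigma_1^3).\tag{10}
$$

Through order two in $S$, the only term of $F$ that depends on both $\epsilon_1$ and $\epsilon_2$ is $\frac12\operatorname{tr}(\Sigma S\hat\Sigma S^\top)$.

Let $Y_\tau:=S_{1-\tau}^\top(I-S_\tau^\top S_\tau)S_{1-\tau}\succ0$. At $\epsilon_1=0$, the $\epsilon_1$-derivative of the cumulant generating function of $u_x\gamma$, at argument $\vartheta$, is

$$
\mathrm{const}-\int_0^1\chi(\tau)e^{-\omega^\top Y_\tau\omega/2}\sin\big(\langle\omega,\xi\rangle+\langle Y_\tau\omega,\vartheta\rangle\big)\,d\tau.
$$

Differentiating twice at $\vartheta=0$ gives

$$
\partial_{\epsilon_1}\Sigma=\sin\langle\omega,\xi\rangle\,\Omega,\qquad
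\Omega:=\int_0^1\chi(\tau)e^{-\omega^\top Y_\tau\omega/2}Y_\tau\omega\omega^\top Y_\tau\,d\tau.\tag{11}
$$

The unperturbed covariance is constant in $x$, so (11) also holds at fixed $\xi$. Time reversal replaces $S_t$ by $S_t^\top$. It gives the same formula for $\hat\Sigma$, with matrices $\hat Y_\tau,\hat\Omega$.

**Step 4: Changing the sign of $\det G$.** Write $G_{\epsilon_1,\epsilon_2}:=\nabla_{\xi\eta}F$. When $\epsilon_2=0$, (9) gives $F=\Psi(\xi,S\eta)$, where

$$
\Psi(\xi,w):=\log\int u_x(z)\,\mathcal N(z;w,I-SS_1S_1^\top S^\top)\,dz.
$$

At $S=0$ and $w=0$, we have $\nabla_{\xi w}\Psi=I$ for every $\epsilon_1$. Hence $G_{\epsilon_1,0}=(I+O(\sigma_1))S$, and the $\epsilon_1$-derivative of the left factor is $O(\sigma_1)$. Together with the time-reversed statement, this gives

$$
G_{\epsilon,0}=(I+E_1)G_{0,0},\qquad G_{0,\epsilon}=G_{0,0}(I+E_2),\qquad
E_i=O(\epsilon\sigma_1),\qquad \|G_{0,0}^{-1}\|\asymp\sigma_n^{-1}.
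$$

Put $m:=\frac12\operatorname{tr}(\Omega S\hat\Omega S^\top)$ and $N:=m\cos\langle\omega,\xi\rangle\cos\langle\hat\omega,\eta\rangle\,\omega\hat\omega^\top$. By (10) and (11),

$$
G_{\epsilon,\epsilon}-G_{\epsilon,0}-G_{0,\epsilon}+G_{0,0}
=\epsilon^2\big(N+O(\epsilon\sigma_1^2+\sigma_1^3)\big).
$$

Since $E_1G_{0,0}E_2=O(\epsilon^2\sigma_1^3)$, it follows that

$$
G_{\epsilon,\epsilon}=(I+E_1)\Big[G_{0,0}+\epsilon^2\big(N+O(\epsilon\sigma_1^2+\sigma_1^3)\big)\Big](I+E_2).\tag{12}
$$

We claim that $\omega,\hat\omega$ can be chosen so that

$$
m\,|\hat\omega^\top G_{0,0}^{-1}\omega|\ge c\,\sigma_1^2/\sigma_n,\tag{13}
$$

with $c>0$ independent of $T$. Indeed, $m$ is an integral of $(\omega^\top Y_\tau S\hat Y_{\tau'}\hat\omega)^2$ against a nonzero nonnegative weight. For any nonzero matrices $S,S'$, the product $(\omega^\top Y_\tau S\hat Y_{\tau'}\hat\omega)(\hat\omega^\top S'\omega)$ is a nonzero bihomogeneous polynomial. So the maximum of $m|\hat\omega^\top S'\omega|$ over $|\omega|=|\hat\omega|=\nu$ is positive. This maximum is continuous in $(S,S')$. Compactness of $\{\|S\|=\|S'\|=1\}$ and homogeneity give (13).

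Choose $\epsilon>0$ by $\epsilon^2m|\hat\omega^\top G_{0,0}^{-1}\omega|=2$. Then

$$
\epsilon^2\le C\sigma_n/\sigma_1^2\le C'e^{-(\beta-2\alpha)T},
$$

which is the required bound on $p$. Also, $\epsilon^2\sigma_1^2\|G_{0,0}^{-1}\|$ is bounded. By (12) and the determinant formula for a rank-one update,

$$
\frac{\det G_{\epsilon,\epsilon}}{\det G_{0,0}}
=1\pm2\cos\langle\omega,\xi\rangle\cos\langle\hat\omega,\eta\rangle+o(1)\qquad(T\to\infty).
$$

The matrix $G_{0,0}$ is constant in $(\xi,\eta)$. The right side has opposite signs at $(0,0)$ and $(\pi\omega/\nu^2,0)$. For $\nu$ and $T$ large, both correspond to interior points of $\mathcal B\times\mathcal B$. Proposition 2(b) finishes the proof. ∎

### D. Proof of Proposition 4

**Step 1: The lowest eigenfunctions.** Write $p=1+\cos x_1\cos(\sqrt2x_2)$. Let $E_j,\psi_j$ be the ordered eigenvalues and orthonormal eigenfunctions of $-\Delta+q$. Put $\lambda_j:=E_j-E_0$ and $\phi_j:=\psi_j/\psi_0$.

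At $\epsilon=0$, the gaps are $m_1+2m_2$ for integers $m_i\ge0$. The modes $(0,0)$, $(1,0)$, $(2,0)$ are simple among functions even in $x_2$. The mode $(0,1)$ is simple among odd ones. The perturbation is bounded and preserves parity, so these four eigenpairs are analytic in $\epsilon$ [14]. By interior elliptic estimates, this holds in every local $C^k$ norm.

For a standard normal $Z$,

$$
\mathbb E\cos Z=e^{-1/2},\qquad \mathbb E[Z^2\cos Z]=0,\qquad
\mathbb E[\tfrac12(Z^2-1)^2\cos Z]=-\tfrac12e^{-1/2}.
$$

The first-order shifts of modes $(2,0)$ and $(0,1)$ are therefore $1-\frac1{2e}$ and $1$. For small $\epsilon>0$, it follows that $0<\lambda_1<\lambda_2<\lambda_3$, and that $\phi_1,\phi_2$ are even in $x_2$. Hence $\mathcal J:=\det(\nabla\phi_1,\nabla\phi_2)$ is odd in $x_2$.

**Step 2: The determinant.** We have $\log\kappa=\mathrm{sep}+\log K$, with $K=\sum_{j\ge0}e^{-\lambda_jT}\phi_j(x)\phi_j(y)$. The local $C^1$ norms of $\phi_j$ grow at most polynomially in $\lambda_j$, so termwise differentiation is valid. The Schur complement and Cauchy–Binet formulas give, as $T\to\infty$,

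$$
K^3\det G=\det\sum_{j\ge0}e^{-\lambda_jT}
\begin{pmatrix}\phi_j(x)\\ \nabla\phi_j(x)\end{pmatrix}
\begin{pmatrix}\phi_j(y)\\ \nabla\phi_j(y)\end{pmatrix}^{\!\top}
=e^{-(\lambda_1+\lambda_2)T}\big(\mathcal J(x)\mathcal J(y)+o(1)\big).
$$

If $\mathcal J(x)\ne0$, then for all large $T$ this has opposite signs at $y=x$ and $y=(x_1,-x_2)$. By Proposition 2(b), it remains to show that $\mathcal J\not\equiv0$ on $\mathcal B$.

**Step 3: Nonvanishing.** Rescale so that $\phi_1=x_1$ and $\phi_2=x_1^2-1$ at $\epsilon=0$. Dots denote $\epsilon$-derivatives at zero. Put $L:=\Delta-x_1\partial_1-2x_2\partial_2$ and $v:=2\dot\psi_0/\psi_0$. Differentiate the equation for $\psi_0$ and the equations $(\Delta+2\nabla\log\psi_0\cdot\nabla)\phi_j=-\lambda_j\phi_j$. This gives

$$
Lv=2(p-\dot E_0),\qquad
(L+1)\dot\phi_1=-\partial_1v-\dot\lambda_1x_1,\qquad
(L+2)\dot\phi_2=-2x_1\partial_1v-\dot\lambda_2(x_1^2-1).
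$$

For $w:=\dot\phi_2-2x_1\dot\phi_1$, we obtain

$$
\dot{\mathcal J}=\partial_2w,\qquad
(L+2)w=-4\partial_1\dot\phi_1+(\text{a function of }x_1).
$$

Note that $\partial_1L=(L-1)\partial_1$ and $\partial_2L=(L-2)\partial_2$. If $\dot{\mathcal J}\equiv0$ on $\mathcal B$, these equations successively give $\partial_1\partial_2\dot\phi_1=0$, $\partial_1^2\partial_2v=0$ and $\partial_1^2\partial_2p=0$ there. The last identity is false. So $\mathcal J=\epsilon\dot{\mathcal J}+O(\epsilon^2)$ is nonzero at some point of $\mathcal B$ for all small $\epsilon>0$. ∎

### E. Proof of Theorem 2

We first construct a limiting kernel, in which paths are forced through two lines and weighted at three other instants. We then approximate it using ordinary killing rates.

**Step 1: The limiting kernel.** Fix $t_0=s_0<s_1<\dots<s_6=t_1$. By A1, the transition density of (1) over $[s_{j-1},s_j]$ has the form

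$$
g_j(z,z')\propto\exp\big(-\tfrac12z^\top\mathsf L_jz+z^\top\mathsf N_jz'-\tfrac12z'^\top\mathsf R_jz'\big).
$$

The exponent is nonpositive, $\mathsf L_j,\mathsf R_j\succ0$, and $\mathsf N_j$ is invertible. With $e_1,e_2$ the first two coordinate vectors, set

$$
\mathsf H:=\mathsf R_3+I+\mathsf L_4,\qquad
v:=\mathsf N_3^{-\top}\mathsf H^{1/2}e_1,\qquad
v':=\mathsf N_4^{-1}\mathsf H^{1/2}e_2.
$$

For $j=1,3,5$, let $m_j(z):=e^{-|z|^2/2}(1+p_j(z))$. The functions $p_j\in C_c^\infty$ chosen below will vanish near the origin and satisfy

$$
|p_j|\le\tfrac12,\qquad \|\nabla^2\log(1+p_j)\|\le\varepsilon.\tag{14}
$$

Integrating over $z_1,z_3,z_5\in\mathbb R^n$ and $a,b\in\mathbb R$, define

$$
\begin{aligned}
K(x,y):=\int{}&g_1(x,z_1)\,m_1(z_1)\,g_2(z_1,av)\,g_3(av,z_3)\,m_3(z_3)\\
&\times g_4(z_3,bv')\,g_5(bv',z_5)\,m_5(z_5)\,g_6(z_5,y).
\end{aligned}
$$

In the variable $w:=\mathsf H^{1/2}z_3$, the factors involving $z_3$ become $(1+p_3)\exp(-\frac12|w|^2+aw_1+bw_2)$. Therefore

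$$
K(x,y)=\int\Lambda(x,w_1)\,\Lambda'(y,w_2)\,e^{-\frac12\sum_{i\ge3}w_i^2}\,(1+p_3)\,dw,\tag{15}
$$

where $\Lambda>0$ involves only $p_1$, and $\Lambda'>0$ involves only $p_5$. In particular, $K$ is a product of a function of $x$ and a function of $y$ when $p_3=0$.

**Step 2: Prescribing Taylor polynomials.** For $f\in C_c^\infty((1,2))$, put

$$
\mathcal Ef(x):=\frac{\int\Lambda(x,s)f(s)\,ds}{\int\Lambda(x,s)\,ds}.
$$

We choose $p_1$ so that every polynomial of degree at most two is the second-order Taylor polynomial at $0$ of some $\mathcal Ef$.

Put $\zeta:=z^\top\mathsf N_2v$ and $c:=v^\top(\mathsf R_2+\mathsf L_3)v$. Integrating out $a$ shows that, up to positive factors depending only on $x$ or only on $s$,

$$
\Lambda(x,s)=\int e^{x^\top\mathsf N_1z+\zeta s/c}\,\varrho(z)(1+p_1(z))\,dz,
$$

where $\varrho$ is a centered nondegenerate Gaussian density. Complete $\zeta$ to linear coordinates $(\zeta,z')$, with $z'\in\mathbb R^{n-1}$.

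For multi-indices $|\mu|,|\nu|\le2$ in $z'$, choose $\omega_\mu\in C_c^\infty$ with $\int\omega_\mu(z')z'^\nu dz'=\delta_{\mu\nu}$. Choose nonzero bump functions $\chi_\mu$ with disjoint supports in $(1,2)$. Define $p_1$ by

$$
\varrho\,p_1:=\epsilon_1\sum_\mu\chi_\mu(\zeta)\,\omega_\mu(z'),
$$

with $\epsilon_1>0$ small enough for (14).

Multiplication by a positive smooth function acts invertibly on Taylor polynomials, and $\mathsf N_1$ is invertible. So if some Taylor polynomial were not attained, there would be a nonzero polynomial $P=\sum_\mu P_\mu(\zeta)z'^\mu$ of degree at most two with

$$
\int P\,e^{\zeta s/c}\varrho\,(1+p_1)\,dz=0\qquad\text{for all }s\in(1,2).
$$

By analyticity in $s$ and uniqueness of the Fourier transform,

$$
\int P\varrho\,dz'+\epsilon_1\sum_\mu\chi_\mu(\zeta)P_\mu(\zeta)=0\qquad\text{for all }\zeta.
$$

The first term is a polynomial times a Gaussian. It vanishes outside $(1,2)$, hence everywhere. Disjointness of the supports then forces every $P_\mu$ to vanish, a contradiction.

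Choose $p_5$ in the same way, and let $\mathcal E'$ be the corresponding operator for $\Lambda'$.

**Step 3: Inserting the cubic.** For multi-indices $\mu,\nu$ in $n$ variables, of order one or two, choose $f_\mu,f'_\nu$ with

$$
\mathcal Ef_\mu=x^\mu+O(|x|^3),\qquad \mathcal E'f'_\nu=y^\nu+O(|y|^3).
$$

For an $n\times n$ matrix $M$ with $\|M\|\le1$, expand $\Phi(x,y)+x^\top My=\sum c_{\mu\nu}x^\mu y^\nu$, with $\Phi$ from (5). Set

$$
p_3:=\epsilon\,\chi(w_3,\dots,w_n)\sum c_{\mu\nu}f_\mu(w_1)f'_\nu(w_2).
$$

Here $\chi\in C_c^\infty$ has standard Gaussian mean one, with $\chi=1$ if $n=2$. Fix $\epsilon>0$ small enough that (14) holds for all such $M$. By (15), the resulting kernel $K_M$ satisfies

$$
\begin{aligned}
\log K_M&=\mathrm{sep}+\log\Big(1+\epsilon\sum c_{\mu\nu}\,\mathcal Ef_\mu(x)\,\mathcal E'f'_\nu(y)\Big)\\
&=\mathrm{sep}+\epsilon\big(\Phi(x,y)+x^\top My\big)+O(|(x,y)|^4).
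\end{aligned}
$$

Thus $\nabla_{xy}\log K_M(0,0)=\epsilon M$. By (7), we can fix $r,\delta>0$ such that

$$
\Box\log K_0\ge8\delta\quad\text{at all the points (6)}.\tag{16}
$$

**Step 4: Returning to killing rates.** For $j=1,3,5$, put $q_j:=-\log m_j$. Let $q_2$ and $q_4$ be $N/2$ times the squared distance to $\mathbb Rv$ and $\mathbb Rv'$, respectively. For a mollifier $\rho_h\ge0$ supported in $[-h,h]$, define

$$
q(\tau,z):=\tfrac h2|z|^2+\sum_{j=1}^5\rho_h(\tau-s_j)\,q_j(z).
$$

Let $\frac12z^\top Q_\tau z$ be the same expression with all $p_j=0$. Then $Q_\tau\succ0$, and A2 and (a) follow from (14) and the compact supports. Also $q\ge0$, since $q$ is convex and agrees with this quadratic near the origin.

Fix $N$ and let $h\to0$. Along each bridge path $Z$ in (3), the integral of $q$ converges to $\sum_jq_j(Z_{s_j})$, together with two endpoint derivatives. This convergence is uniform in $M$ and in $x,y\in\mathcal B$. The derivatives are dominated by a polynomial in $\sup_\tau|b_\tau|$, which is integrable. So $\kappa$ converges in $C^2(\mathcal B\times\mathcal B)$ to the kernel with weights $e^{-q_j}$ at the times $s_j$.

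Next let $N\to\infty$, after rescaling the directions normal to the two lines by $N^{-1/2}$. The integrands and their endpoint derivatives have a common Gaussian bound. By dominated convergence, a constant multiple of $N^{n-1}$ times this kernel converges to $K_M$ in the same sense.

We thus have rates of the stated form, indexed by $l$ and $M$, and constants $c_l$ such that

$$
\log\kappa_{l,M}-c_l\longrightarrow\log K_M\quad\text{in }C^2(\mathcal B\times\mathcal B),\ \text{uniformly for }\|M\|\le1.
$$

**Step 5: Conclusion.** The continuous maps

$$
M\longmapsto M-\epsilon^{-1}\nabla_{xy}\log\kappa_{l,M}(0,0)
$$

tend uniformly to zero on the unit ball. For large $l$, Brouwer's theorem gives fixed points $M_l$, and $M_l\to0$. The kernel $\kappa_{l,M_l}$ then has $G(0,0)=0$. For large $l$, it also has $\Box\log\kappa\ge4\delta$ at all the points (6), by (16). This proves (b).

Under R2, Proposition 2(a) now gives $d\ge2n$. Under R1 with $d<2n$, Proposition 3 supplies points where $\Box(\log\kappa+V)\ge4\delta$. This proves (d) and excludes an exact realization. Proposition 1 completes the proof of (c). ∎

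## References

[1] A. M. H. Teter, W. Wang, S. Shivakumar and A. Halder, "Markov kernels, distances and optimal control: A parable of linear quadratic non-Gaussian distribution steering," arXiv:2504.15753, 2025.

[2] İ. Semiz and K. Düztaş, "On the exactness of the semi-classical approximation for non-relativistic one dimensional propagators," *J. Phys. A*, vol. 39, 2006.

[3] G. Carron and D. Tewodrose, "A rigidity result for metric measure spaces with Euclidean heat kernel," arXiv:1912.10759.

[4] H. Jirari, H. Kröger, X. Q. Luo, K. J. M. Moriarty and S. G. Rubin, "Closed path integrals and renormalisation in quantum mechanics," *Phys. Rev. Lett.*, vol. 86, p. 187, 2001.

[5] H. Kröger, "On the existence of the quantum action," arXiv:quant-ph/0106087.

[6] J. Moser, "Monotone twist mappings and the calculus of variations," *Ergodic Theory Dynam. Systems*, vol. 6, 1986.

[7] C. Golé, *Symplectic Twist Maps*. World Scientific, 2001.

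[8] H. Zhang, X. Gao, J. Unterman and T. Arodz, "Approximation capabilities of neural ODEs and invertible residual networks," *Proc. ICML*, 2020.

[9] C. Kuehn and S.-V. Kuntz, "Embedding capabilities of neural ODEs," arXiv:2308.01213.

[10] S. Sternberg, "Local contractions and a theorem of Poincaré," *Amer. J. Math.*, vol. 79, 1957.

[11] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[12] J. N. Mather, "Characterization of Anosov diffeomorphisms," *Indag. Math.*, vol. 30, 1968.

[13] A. Chojnowska-Michalik and B. Goldys, "Nonsymmetric Ornstein–Uhlenbeck semigroup as second quantized operator," *J. Math. Kyoto Univ.*, vol. 36, 1996.

[14] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1976, Ch. VII.
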